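# Approximating Rank Constrained Correlation Matrix Problems in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nearest correlation matrix of rank at most $r$, subject to bounds on its entries, in an arbitrary unitarily invariant norm with positive rank-one weights. For a fixed number of bounds, we give a polynomial time algorithm whose error is at most 40 times the global minimum, for every dimension, rank and norm. For a fixed rank, and any number of bounds confined to blocks of fixed size, we obtain the factor $3+\varepsilon$ in every such norm. The factor improves to $1+\varepsilon$ if the norm of the identity matrix grows without bound, or if the target is itself a correlation matrix. For general symmetric targets these fixed rank results are sharp unless P = NP. No other norm admits an approximation scheme, and in the spectral norm the number 3 cannot be lowered when $r\ge2$ and the block size is a large constant. The algorithms satisfy all constraints exactly. They use real arithmetic and allow an additive tolerance that enters the running time logarithmically.

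**Key words:** correlation matrix, rank constraint, unitarily invariant norm, approximation algorithm, NP-hardness

## 1 Introduction

Correlation matrices of low rank are the input of factor models for interest rates and credit portfolios, and stress tests add bounds on some of their entries. Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. Let $\Phi$ be a symmetric gauge function on finitely supported sequences, with $\Phi(1,0,\ldots)=1$. It defines the unitarily invariant norm $\|M\|_\Phi:=\Phi(\sigma(M))$, where $\sigma(M)$ is the vector of singular values. The spectral, nuclear, Schatten and Ky Fan norms are examples. Given $C\in\mathcal S^n$, a rank $1\le r\le n$ and a weight matrix $H=hh^T$ with $h>0$, we consider

$$\begin{array}{ll}\min & \|H\circ(X-C)\|_\Phi\\ \text{s.t.} & X_{ii}=1,\quad i=1,\ldots,n,\\ & X_{ij}\in I_{ij},\quad (i,j)\in\mathcal B,\\ & X\succeq0,\quad \operatorname{rank}(X)\le r.\end{array}\tag{1}$$

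Here $\circ$ is the Hadamard product, $\mathcal B$ is a set of off-diagonal positions, and each $I_{ij}\subseteq[-1,1]$ is a closed interval, possibly a point. We assume that (1) is feasible and write OPT for its value. The *blocks* of (1) are the connected components of the graph on $\{1,\ldots,n\}$ with edge set $\mathcal B$. Some restriction on $\mathcal B$ is needed, because feasibility alone is NP-hard for every fixed $r\ge2$ [9].

Most work on (1) concerns the Frobenius norm. The modified principal component analysis (mPCA) truncates the spectrum of $C$ and rescales the diagonal. Its error can exceed OPT by a factor of order $\sqrt n$ (Remark 3.4). The dual method of Zhang and Wu [25] certifies a global solution when an eigenvalue gap is present. The methods of Pietersz and Groenen [21], Grubišić and Pietersz [15] and Li and Qi [18] are local. Gao and Sun [11] incorporated the bounds through a majorized penalty approach. They proved that its accumulation points are stationary for the penalized problem, and they extended the dual certificate. Bi and Pan [6] studied the exactness of this penalty. None of these results bounds in advance the ratio between the computed error and OPT.

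Less is known for other norms. Without the entrywise constraints, Mirsky's theorem [19] solves the problem for all $\Phi$ at once, and other orthogonally invariant constraints also reduce to vector problems [24]. The unit diagonal is not invariant. The convex envelope method of Grussler, Rantzer and Giselsson [16] allows such constraints, but its authors note that it does not readily extend to the spectral norm. Approximation schemes at fixed rank are known for entrywise $\ell_p$ low rank approximation [3, 1]. See [20] for a recent survey of matrix nearness problems.

Gao and Sun [11, Section 6] ask for a treatment of other norms, naming the spectral norm. They also ask for a better method when the rank and the number of bounds are small. We address both questions in terms of worst-case guarantees.

An *$\alpha$-approximation algorithm* receives a tolerance $\zeta>0$ and returns a feasible $X$ of value at most $\alpha\,\mathrm{OPT}+\zeta$. Its number of operations must be polynomial in $n$ and

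$$L:=\log\big(2+(\|H\circ C\|_F+h^Th)/\zeta\big).$$

The operations are real arithmetic, comparisons, extraction of roots of univariate polynomials, and evaluation of $\Phi$. We prove the following.

(R1) If $|\mathcal B|$ is fixed, there is a 40-approximation algorithm for every $\Phi$, with $r$ part of the input (Theorem 3.2).

(R2) If $r$ and the maximal block size are fixed, there is a $(3+\varepsilon)$-approximation algorithm for every $\Phi$. The factor is $1+\varepsilon$ if $\|I_k\|_\Phi\to\infty$ as $k\to\infty$, or if $C$ is a correlation matrix (Theorem 4.3).

(R3) If $\|I_k\|_\Phi$ is bounded, then for each fixed $r$ some factor larger than 1 is NP-hard, even without bounds. In the spectral norm, the factor $3-\varepsilon$ is NP-hard for each fixed $r\ge2$ and a suitable fixed block size (Theorems 5.1 and 5.2). These reductions use general symmetric targets.

We know of no earlier guarantee like (R1) for a norm other than the Frobenius norm. The algorithms rest on a sharp inequality for aligning the factors of two positive semidefinite matrices. Up to a constant, it replaces the distance by a convex function of the change in the factor. That function cannot increase when individual rows of the change are shortened or reflected, so the constraints can be restored row by row.

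The paper is organized as follows. Section 2 contains the preliminaries and the alignment inequality. Section 3 treats arbitrary ranks, Section 4 treats fixed ranks, and Section 5 gives the hardness results. We conclude in Section 6.

## 2 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Euclidean length of a vector $x$ is $|x|$, and $|E|:=(E^2)^{1/2}$ for $E\in\mathcal S^n$. Eigenvalues and singular values are listed in nonincreasing order. For nonnegative vectors, padded with zeros if necessary, $x\prec_w y$ means that for every $k$ the $k$ largest entries of $x$ sum to no more than those of $y$.

We use the following classical facts [5].

(P1) $\|M\|_2\le\|M\|_\Phi\le\|M\|_*$. Multiplication by a contraction does not increase $\|\cdot\|_\Phi$. If $0\preceq M\preceq M'$ then $\|M\|_\Phi\le\|M'\|_\Phi$, and if $x\prec_w y$ then $\Phi(x)\le\Phi(y)$.

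(P2) (Cauchy–Schwarz) $\|FG^T\|_\Phi^2\le\|FF^T\|_\Phi\|GG^T\|_\Phi$.

(P3) (Lidskii–Mirsky) $\|X-C\|_\Phi\ge\Phi(\lambda(X)-\lambda(C))$ for $X,C\in\mathcal S^n$.

(P4) (Gel'fand–Naimark) $(\sigma_j(F)\sigma_{r+1-j}(G))_{j\le r}\prec_w\sigma(FG)$ for $F,G\in\mathbb R^{r\times r}$.

(P5) (Schur–Horn) Let $c\in\mathbb R^r_+$ and $w\in\mathbb R^n_+$. There is a matrix $\Xi\in\mathbb R^{n\times r}$ whose rows satisfy $|\xi_i|^2\ge w_i$, and for which $\Xi^T\Xi$ has eigenvalues $c$, if and only if $w\prec_w c$. To compute it, raise the smallest entries of $w$ to a common level until $\sum w_i=\sum c_j$, and apply the plane rotations of [8].

Replacing $X$ and $C$ by $H\circ X$ and $H\circ C$ removes the weights and rescales the intervals. From now on the objective is $\|X-C\|_\Phi$ and the diagonal constraints are $X_{ii}=d_i:=h_i^2$.

Let $p_1,\ldots,p_n$ be orthonormal eigenvectors of $C$, ordered by eigenvalue, and put

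$$\Lambda:=\operatorname{diag}(\lambda_1(C)_+,\ldots,\lambda_r(C)_+),\qquad U:=[p_1\ \cdots\ p_r]\Lambda^{1/2},\qquad A:=UU^T.$$

By (P3), $A$ is nearest to $C$ among positive semidefinite matrices of rank at most $r$. Hence an optimal solution $X^*$ of (1) satisfies

$$\|A-C\|_\Phi\le\mathrm{OPT},\qquad\|X^*-A\|_\Phi\le2\,\mathrm{OPT}.\tag{2}$$

The next lemma transfers (2) to the factors. For the Frobenius norm, inequalities of this kind are known with the Procrustes rotation [23, 12]. We construct a rotation that works for all unitarily invariant norms at once.

**Lemma 2.1** *Let $U,V\in\mathbb R^{n\times k}$ be arbitrary and let $E:=VV^T-UU^T$. There is an orthogonal matrix $R$ of order $k$ such that $\Xi:=VR-U$ satisfies*

$$\Xi\Xi^T\preceq2|E|\qquad\text{and}\qquad\|\Xi U^T\|_\Phi\le\sqrt2\,\|E\|_\Phi\quad\text{for every }\Phi.$$

**Proof.** Write $E=E_+-E_-$, where $E_\pm\succeq0$ have orthogonal ranges. Let $\Pi_\pm$ be the projectors onto these ranges. Since $VV^T+E_-=UU^T+E_+$, there is an orthogonal matrix $W$ of order $k+n$ with

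$$[V\ \ E_-^{1/2}]=[U\ \ E_+^{1/2}]\,W,\qquad W=\begin{bmatrix}K&M_-^T\\ M_+&*\end{bmatrix}.$$

Replacing $V$ by $VR$ replaces $K$ by $KR$. By the polar decomposition we may therefore assume that $0\preceq K\preceq I$, and take $\Xi=V-U$.

Put $S:=(I-K^2)^{1/2}$. The orthogonality of $W$ gives $M_\pm^TM_\pm=S^2$ and

$$V-UK=E_+^{1/2}M_+,\qquad U-VK=E_-^{1/2}M_-.\tag{3}$$

Let $S^\dagger$ be the pseudoinverse of $S$, and define

$$G_\pm:=\Pi_\pm M_\pm S^\dagger,\qquad T:=S(I+K)^{-1}=(I-K)S^\dagger.$$

Then $0\preceq T\preceq I$, the matrices $G_\pm$ are contractions, and $G_+^TG_-=0$. Also $E_\pm^{1/2}M_\pm=|E|^{1/2}G_\pm S$.

The difference of the left sides in (3) is $\Xi(I+K)$, and their sum is $(V+U)(I-K)$. Multiplying these by $(I+K)^{-1}$ and $S^\dagger$, respectively, we get

$$\Xi=|E|^{1/2}(G_+-G_-)T,\qquad(V+U)T=|E|^{1/2}(G_++G_-).$$

Since $\|G_+-G_-\|_2^2\le2$, the first identity proves $\Xi\Xi^T\preceq2|E|$. The two identities also give

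$$UT=\tfrac12\big((V+U)T-\Xi T\big)=|E|^{1/2}G,\qquad G:=\tfrac12G_+(I-T^2)+\tfrac12G_-(I+T^2).$$

Here $G^TG\preceq\frac12(I+T^4)\preceq I$. Finally,

$$\Xi U^T=\big[|E|^{1/2}(G_+-G_-)\big]\big[|E|^{1/2}G\big]^T,$$

and the second inequality follows from (P1) and (P2). □

Both constants are attained in the spectral norm when $k=1$ and $U,V$ are orthogonal unit vectors.

We return to the matrix $U$ defined from $C$, and denote its rows by $u_i$. For a matrix $\Xi$ with $r$ columns, define

$$g(\Xi):=\max\Big\{\tfrac1{\sqrt2}\|\Xi\Lambda^{1/2}\|_\Phi,\ \tfrac12\|\Xi^T\Xi\|_\Phi\Big\}.$$

This function is convex and depends only on $\Xi^T\Xi$. It does not increase when rows are deleted or multiplied by numbers in $[-1,1]$.

For $\Xi\in\mathbb R^{n\times r}$ put $X(\Xi):=(U+\Xi)(U+\Xi)^T$. Expanding this product and using (2) gives

$$\|X(\Xi)-C\|_\Phi\le\mathrm{OPT}+2\|\Xi\Lambda^{1/2}\|_\Phi+\|\Xi^T\Xi\|_\Phi.\tag{4}$$

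Conversely, by (2) and Lemma 2.1 there is a matrix $\Xi^*$ with

$$X(\Xi^*)=X^*,\qquad g(\Xi^*)\le2\,\mathrm{OPT}.\tag{5}$$

## 3 The constant factor approach

By (4) and (5), it suffices to find a feasible $\Xi$ with small $g(\Xi)$. With $t_i:=d_i-|u_i|^2$, the diagonal constraints read

$$2\langle u_i,\xi_i\rangle+|\xi_i|^2=t_i.\tag{6}$$

We supply the linear and quadratic terms of (6) by two different matrices. The first solves a convex problem, and the second comes from the Schur–Horn theorem. Throughout this section $\varepsilon:=1/200$.

### 3.1 The spectral profiles

For a nonincreasing $c\in\mathbb R^r_+$, let $\Gamma(c):=\operatorname{diag}(\sqrt{c_r},\ldots,\sqrt{c_1})$. The order is reversed so that the largest entry of $c$ meets the smallest entry of $\Lambda$. We show that polynomially many vectors $c$ suffice. Guessing a rounded sorted vector is a known device in minimum norm optimization [7].

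**Lemma 3.1** *Given $\eta\ge\zeta/40$, one can list, in time polynomial in $n$ and $L$, nonzero nonincreasing vectors $c\in\mathbb R^r_+$ with the following property. Whenever $g(\Xi)\le\eta$, some listed $c$ satisfies*

$$(|\xi_i|^2)_{i\le n}\prec_w c\qquad\text{and}\qquad g(\Gamma(c))\le\eta/(1-4\varepsilon).$$

**Proof.** Let $\bar c$ be the vector of eigenvalues of $\Xi^T\Xi$, extended by zeros. By (P5) and (P4),

$$(|\xi_i|^2)_i\prec_w\bar c,\qquad g(\Gamma(\bar c))\le g(\Xi)\le\eta.$$

In particular $\bar c_1\le2\eta$. Put $\nu:=\eta^2/(\Lambda_{11}+\eta)$. If $\bar c_1\le\nu/r$, then $c=(\nu,0,\ldots,0)$ has both required properties. So assume $\bar c_1>\nu/r$.

Let $\mathcal J:=\{\lfloor(1+\varepsilon)^a\rfloor:a=0,1,\ldots\}$, and let $j^+$ be the least element of $\mathcal J$ that is at least $j$. For an integer $m\ge1$, the largest element of $\mathcal J\cap[1,m]$ exceeds $(m+1)/(1+\varepsilon)-1$, which is at least $(1-2\varepsilon)m$. The vector $\bar c$ is a nonnegative combination of indicator vectors of initial segments. Therefore

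$$\sum_{j\le k}\bar c_{j^+}\ge(1-2\varepsilon)\sum_{j\le k}\bar c_j\qquad\text{for all }k.$$

Set $\hat c_j:=0$ if $\bar c_{j^+}<\varepsilon\bar c_1/r$. Otherwise let $\hat c_j$ be $\bar c_{j^+}$ rounded down to a power of $1+\varepsilon$. Then $\hat c\le\bar c$ entrywise, and

$$\sum_{j\le k}\hat c_j\ge\frac{1-3\varepsilon}{1+\varepsilon}\sum_{j\le k}\bar c_j\ge(1-4\varepsilon)\sum_{j\le k}\bar c_j.$$

Thus $c:=\hat c/(1-4\varepsilon)$ has both properties.

There are $O(L+\log n)$ possible values of $\hat c_1$. Given $\hat c_1$, the vector $\hat c$ is determined by a monotone map between two ordered sets of size $O(\log2r)$. There are $2^{O(\log2r)}$ such maps, and we list them all. □

### 3.2 The algorithm

Let $J$ be the set of indices that occur in $\mathcal B$, and let $s:=|J|\le2|\mathcal B|$. We use two further results.

First, the ellipsoid method minimizes a convex function over a product of balls to within $\varepsilon$, using function values only. Its time is polynomial in the dimension and in the logarithm of the range of the function divided by $\varepsilon$ [14].

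Second, a system of $k$ quadratic equations in $N$ real unknowns can be solved, or found unsolvable, in $(2N)^{O(k)}$ operations. This is a theorem of Grigoriev and Pasechnik [13]. Inequalities are included by adding squared slack variables.

**A Constant Factor Algorithm (CFA)**

*Step 0.* Let $\eta$ run through the numbers $(1+\varepsilon)^j\zeta/40$, $j\ge0$, up to the first that exceeds $2(\|C\|_*+\sum d_i)$. Let $c$ run through the list of Lemma 3.1. Let $a,b$ run through the vectors in $[0,3\eta]^s$ whose entries are multiples of $\varepsilon\eta/s$. Perform Steps 1–4 for each choice, and return the best candidate.

*Step 1.* Put $w_i(\Xi):=(t_i-2\langle u_i,\xi_i\rangle)_+$, and let $\kappa(\Xi)$ be the least $\kappa\ge0$ with $w(\Xi)\prec_w\kappa c$. Solve the convex problem

$$\begin{array}{ll}\min&\max\{g(\Xi)/\eta,\ \kappa(\Xi)\}\\ \text{s.t.}&|u_i+\xi_i|^2\le d_i,\quad i=1,\ldots,n,\end{array}\tag{7}$$

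to within $\varepsilon$. Call the result $\Xi'$.

*Step 2.* Use (P5) to find $\Xi''$ with $\Xi''^T\Xi''=\kappa(\Xi')\Gamma(c)^2$ and $|\xi_i''|^2\ge w_i(\Xi')$ for all $i$. Choose $\theta_i\in[-1,1]$ such that $|u_i+\xi_i'+\theta_i\xi_i''|^2=d_i$.

*Step 3.* If $J\ne\emptyset$, find $Y\in\mathbb R^{J\times r}$ and $W_1,W_2,R_1,R_2\in\mathbb R^{s\times s}$ with $R_1^TR_1=R_2^TR_2=I$ and

$$Y\Lambda Y^T+W_1W_1^T=R_1\operatorname{diag}(a)^2R_1^T,\qquad YY^T+W_2W_2^T=R_2\operatorname{diag}(b)R_2^T,\tag{8}$$

such that the vectors $u_i+y_i$, $i\in J$, satisfy their diagonal constraints and all the bounds. Skip this choice if there is no solution.

*Step 4.* Let $\Xi$ have rows $y_i$ for $i\in J$ and $\xi_i'+\theta_i\xi_i''$ for $i\notin J$. The candidate is $X(\Xi)$.

**Theorem 3.2** *For every fixed value of $|\mathcal B|$, the CFA is a 40-approximation algorithm for problem (1), for all $n$, $r$ and $\Phi$. If $\mathcal B=\emptyset$, the factor is 30.*

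**Proof.** We first check that the $\theta_i$ exist. The function $\theta\mapsto|u_i+\xi_i'+\theta\xi_i''|^2$ is at most $d_i$ at $\theta=0$. The average of its values at $\pm1$ is

$$|u_i+\xi_i'|^2+|\xi_i''|^2\ge|u_i|^2+2\langle u_i,\xi_i'\rangle+w_i(\Xi')\ge d_i.$$

So the function takes the value $d_i$ on $[-1,1]$, and every candidate is feasible.

The function $\kappa$ is the maximum over $k$ of the sum of the $k$ largest $w_i$, divided by $c_1+\cdots+c_k$. Hence it is convex. The objective of (7) is bounded by $e^{O(L+\log n)}$ on the feasible set. Step 3 is a system of $O(s^2)$ quadratic equations. Step 0 makes polynomially many choices, so the running time is polynomial for fixed $s$.

It remains to exhibit one good choice. Since $\mathrm{OPT}\le\|C\|_*+\sum d_i$, some $\eta$ satisfies

$$2\,\mathrm{OPT}\le\eta\le2(1+\varepsilon)\mathrm{OPT}+\zeta/40.$$

By (5), $g(\Xi^*)\le\eta$. Take the vector $c$ that Lemma 3.1 provides for $\Xi^*$, and put $\eta':=(1+\varepsilon)\eta/(1-4\varepsilon)$.

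Equation (6) gives $w_i(\Xi^*)=|\xi_i^*|^2$. Thus $\Xi^*$ is feasible for (7) with value at most 1. It follows that $g(\Xi')\le\eta'$ and $\kappa(\Xi')\le1+\varepsilon$. The latter implies $g(\Xi'')\le\eta'$.

Let $Y^*$ consist of the rows of $\Xi^*$ in $J$. Obtain $a$ and $b$ by rounding the singular values of $Y^*\Lambda^{1/2}$ and $Y^*Y^{*T}$ up to multiples of $\varepsilon\eta/s$. Then Step 3 has a solution with $Y=Y^*$. Moreover $\Phi(a)\le(\sqrt2+\varepsilon)\eta$ and $\Phi(b)\le(2+\varepsilon)\eta$. By (8), whichever solution is found satisfies $g(Y)\le\eta'$.

For the assembled matrix, the triangle inequality gives $\|\Xi\Lambda^{1/2}\|_\Phi\le3\sqrt2\,\eta'$. Also

$$\Xi^T\Xi\preceq2\Xi'^T\Xi'+2\Xi''^T\Xi''+Y^TY,$$

so $\|\Xi^T\Xi\|_\Phi\le10\eta'$. Now (4) yields

$$\|X(\Xi)-C\|_\Phi\le\mathrm{OPT}+(6\sqrt2+10)\eta'\le40\,\mathrm{OPT}+\zeta.$$

If $\mathcal B=\emptyset$, the matrix $Y$ is absent. The coefficient of $\eta'$ becomes $4\sqrt2+8$, which gives the factor 30. □

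**Remark 3.3** For the spectral norm, the list in Lemma 3.1 can be replaced by the single vector $c_j=\min\{2\eta,\,2\eta^2/\Lambda_{r+1-j,r+1-j}\}$, since this vector dominates $\bar c$ entrywise. Without bounds, each value of $\eta$ then costs one semidefinite program and one Schur–Horn construction.

**Remark 3.4** The mPCA has no comparable guarantee. Let $e_0,e_1,e_2$ be orthonormal, and let $C$ be the Gram matrix of $(e_0+e_1)/\sqrt2$, $(e_0+e_2)/\sqrt2$ and $n-2$ copies of $e_0$. Take $r=2$, equal weights and no bounds. Replacing $e_2$ by $-e_1$ shows that $\mathrm{OPT}\le1$. As $n\to\infty$, the two leading principal axes tend to $e_0$ and $(e_1-e_2)/\sqrt2$. The mPCA therefore changes a $2\times(n-2)$ block of entries from $\sqrt{1/2}$ to $\sqrt{2/3}+o(1)$. Its error is at least a constant times $\sqrt n$ for every $\Phi$.

## 4 The fixed rank problem

In this section $r$ is fixed and every block has at most $s$ indices, where $s$ is also fixed. The number of bounds may grow with $n$. The idea is that the objective is nearly determined by boundedly many statistics of the factor. These statistics are sums over the blocks, so they can be matched by dynamic programming.

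**Proposition 4.1** *Fix $r,s,m$, $\rho>0$ and $\delta\in(0,1)$. Let $Q\in\mathbb R^{n\times m}$ have orthonormal columns. Let $\mathcal Z\subseteq\mathbb R^{n\times r}$ be a product, over the blocks, of sets that are each given by $O(s^2)$ quadratic equations and nonstrict inequalities. In $n(\log2n)^{O(1)}$ operations one can list $(\log2n)^{O(1)}$ points of $\mathcal Z$ with the following property. For every $Z^*\in\mathcal Z$ with $\|Z^*\|_F\le\rho$, some listed $Z$ satisfies*

$$\|Q^T(Z-Z^*)\|_F\le\delta,\qquad\|Z^TZ-Z^{*T}Z^*\|_F\le\delta.\tag{9}$$

**Proof.** See Appendix A. □

**Lemma 4.2** *If (9) holds and $\|Z^*\|_F\le\rho$, there is an orthogonal matrix $R$ of order $n$ with*

$$RQ=Q,\qquad\operatorname{rank}(R-I)\le2r,\qquad\|Z-RZ^*\|_F^2\le\delta^2+4\sqrt r(\rho+1)\delta.$$

**Proof.** Put $Y:=(I-QQ^T)Z$ and $Y^*:=(I-QQ^T)Z^*$. By (9),

$$\|Y^TY-Y^{*T}Y^*\|_F\le\delta+\delta(2\rho+\delta)\le2(\rho+1)\delta.$$

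The columns of $Y$ and $Y^*$ span a subspace of dimension at most $2r$ that is orthogonal to the columns of $Q$. Write both matrices in an orthonormal basis of this subspace. Apply the first inequality of Lemma 2.1 to their transposes and take traces. We obtain an orthogonal map $R$ of the subspace with

$$\|Y-RY^*\|_F^2\le2\|Y^TY-Y^{*T}Y^*\|_*\le4\sqrt r(\rho+1)\delta.$$

Extend $R$ by the identity, and use the first inequality in (9). □

**Theorem 4.3** *Fix $r$, $s$, $\Phi$ and $\varepsilon\in(0,1)$. Problem (1) with blocks of size at most $s$ has*

*(a) a $(3+\varepsilon)$-approximation algorithm;*

*(b) a $(1+\varepsilon)$-approximation algorithm if $\|I_k\|_\Phi\to\infty$;*

*(c) a $(1+\varepsilon)$-approximation algorithm for the instances in which $C$ is a correlation matrix.*

*After one spectral decomposition, each algorithm uses $L(\log2n)^{O(1)}$ evaluations of the objective and $nL(\log2n)^{O(1)}$ further operations. The implied constants depend on the fixed parameters.*

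**Proof.** By trying $O(L+\log n)$ values, we may assume that we have $\eta>0$ with $2\,\mathrm{OPT}\le\eta\le4\,\mathrm{OPT}+\zeta$. Put $D:=(\Lambda+\eta I)^{1/2}$ and use the variable $Z:=\Xi D/\eta$. The matrix $X(\Xi)$ becomes

$$X[Z]:=A+\eta\big(Z\hat U^T+\hat UZ^T+ZMZ^T\big),$$

where $\hat U:=UD^{-1}$ and $M:=\eta D^{-2}$ are contractions. The set of $Z$ for which $X[Z]$ is feasible has the product form required in Proposition 4.1. By (5), the point $Z^*:=\Xi^*D/\eta$ satisfies

$$\|Z^*\|_F^2=\eta^{-2}\big(\|\Xi^*\Lambda^{1/2}\|_F^2+\eta\|\Xi^*\|_F^2\big)\le4r=:\rho^2.$$

Let $k\ge0$ be a constant to be chosen. Let the columns of $Q$ be $p_1,\ldots,p_r$ together with the $k$ other eigenvectors of $C$ whose eigenvalues are largest in modulus. If $n\le r+k$, take all eigenvectors. The algorithm computes the list of Proposition 4.1 and returns the best matrix $X[Z]$.

Take the listed $Z$ that satisfies (9), and let $R$ be as in Lemma 4.2. Since $RU=U$, we have $X[RZ^*]=RX^*R^T$. With $e:=\|Z-RZ^*\|_F$,

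$$\|X[Z]-RX^*R^T\|_*\le\eta\,e\,(2\sqrt r+2\rho+e)\le\varepsilon\eta/8,\tag{10}$$

provided that $\delta$ is small in terms of $r$ and $\varepsilon$. The matrix $RX^*R^T$ need not be feasible, but $X[Z]$ is.

For (a), take $k=0$. Since $RAR^T=A$, inequality (2) gives

$$\|RX^*R^T-C\|_\Phi\le\|X^*-A\|_\Phi+\|A-C\|_\Phi\le3\,\mathrm{OPT}.$$

Together with (10), this proves (a).

For (b) and (c), let $C_\perp:=(I-QQ^T)C$ and $\mu:=\|C_\perp\|_2$. The matrix

$$RCR^T-C=RC_\perp R^T-C_\perp=(R-I)C_\perp R^T+C_\perp(R-I)^T$$

has rank at most $4r$ and spectral norm at most $2\mu$. Therefore

$$\|RX^*R^T-C\|_\Phi\le\mathrm{OPT}+8r\mu.\tag{11}$$

If $\mu>0$, then $C-A$ has at least $k$ eigenvalues of modulus at least $\mu$. In case (b) we use the resulting bound $\mu\|I_k\|_\Phi\le\mathrm{OPT}$.

In case (c), $C-A\succeq0$ and $\operatorname{tr}C=\operatorname{tr}X^*$. The matrix $X^*-A$ has at most $r$ positive eigenvalues, so

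$$k\mu\le\operatorname{tr}(C-A)=\operatorname{tr}(X^*-A)\le r\|X^*-A\|_2\le2r\,\mathrm{OPT}.$$

In either case a constant $k$ ensures $8r\mu\le\varepsilon\eta/8$. By (10) and (11), the value of $X[Z]$ is then at most $\mathrm{OPT}+\varepsilon\eta/4\le(1+\varepsilon)\mathrm{OPT}+\zeta$. □

Part (b) covers the nuclear norm and every Schatten $p$-norm with $p<\infty$. Part (c) covers the rank reduction and stress testing of a valid correlation matrix in the spectral norm.

**Remark 4.4** For rational data, these algorithms also run in polynomial time in the bit model, provided that $\Phi$ can be evaluated to a prescribed accuracy in polynomial time. First perturb $C$ by a fraction of $\zeta$ so that its eigenvalues and orthonormal eigenvectors are rational. This adds only $O(\zeta)$ to the estimates above. The rows of $Z$ are then algebraic numbers of bounded degree, computed separately for each block. The statistics in Appendix A and the objective values are needed only approximately.

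## 5 Hardness results

We now show that parts (a) and (b) of Theorem 4.3 cannot be improved. All instances below are feasible and have rational data and equal weights. Their optimal values are of order $n$, so the tolerance $\zeta$ plays no role.

**Theorem 5.1** *Suppose that $\sup_k\|I_k\|_\Phi<\infty$, and fix $r\ge1$. There is $\alpha>1$ such that approximating the value of (1) within the factor $\alpha$ is NP-hard, even when $\mathcal B=\emptyset$.*

**Proof.** We use the following consequence of [4]. There are constants $a>b>0$ such that, for graphs with $n$ vertices and maximum degree 3, it is NP-hard to distinguish a maximum cut of at least $an$ from one of at most $bn$. By taking disjoint copies, we may assume that the graph has at least $m+1$ components, for any constant $m$.

Let $\mathcal L$ be the Laplacian and put $N:=I-\mathcal L/3$. The spectrum of $N$ lies in $[-1,1]$, and the eigenvalue 1 has multiplicity at least $m+1$. For a constant integer $k\ge3$, set $\tau:=n/k$ and $C:=-\tau N$.

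First let $r=1$. The feasible matrices are $xx^T$ with $x\in\{\pm1\}^n$. With $v:=x/\sqrt n$,

$$xx^T-C=\tau(N+kvv^T),\qquad v^TNv=1-\frac{4\operatorname{cut}(x)}{3n}.$$

A Schur complement with respect to $v^\perp$ shows that the largest eigenvalue $t$ of $N+kvv^T$ satisfies

$$k+v^TNv\le t\le k+v^TNv+\frac1{k-2}.$$

By interlacing, the other eigenvalues lie in $[-1,1]$, and at least $m$ of them equal 1.

Let $\psi_m(t):=\Phi(t,1,\ldots,1)$, with $m$ ones, and let $\psi:=\sup_m\psi_m$. By assumption $\psi$ is finite. We have shown that

$$\tau\psi_m(t)\le\|xx^T-C\|_\Phi\le\tau\psi(t).$$

Put $t_1:=k+1-4a/3+1/(k-2)$ and $t_2:=k+1-4b/3$. Choose $k$ so large that $\psi(1)<t_1<t_2$. The function $\psi$ is convex and $\psi(t_1)\ge t_1>\psi(1)$, so $\psi(t_2)>\psi(t_1)$. Now choose $m$ with $\psi_m(t_2)>\psi(t_1)$. A large maximum cut gives $\mathrm{OPT}\le\tau\psi(t_1)$, and a small one gives $\mathrm{OPT}\ge\tau\psi_m(t_2)$.

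For $r>1$, append to $C$, as a direct sum, $r-1$ all-ones matrices of order $n^3$. Appending the same matrices to $xx^T$ preserves its value.

Conversely, let $X=VV^T$ have value $O(n)$, and split the rows of $V$ into the original part $V_0$ and the new part $V_1$. By (P3), $V_1^TV_1\succeq(n^3-O(n))P$ for a projector $P$ of rank $r-1$. Since $\|V_0V_1^T\|_2=O(n)$, we get $\|V_0P\|_2^2=O(1/n)$. So every row of $V_0$ lies within $O(n^{-1/2})$ of one of the two unit vectors in $\ker P$. It follows that $\|V_0V_0^T-xx^T\|_*=O(\sqrt n)=o(\tau)$ for some sign vector $x$. Passing to a principal submatrix does not increase the norm, and thus the gap persists. □

**Theorem 5.2** *Let $\|\cdot\|_\Phi$ be the spectral norm. For each fixed $r\ge2$ and $\varepsilon>0$ there is $s$ such that approximating the value of (1) within the factor $3-\varepsilon$ is NP-hard, even when all blocks have size at most $s$.*

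**Proof.** We regard a feasible $X$ as the Gram matrix of unit vectors in $\mathbb R^r$.

*Encoding Boolean relations in a block.* Include $r-2$ vectors that are required to be orthogonal to each other and to the rest of the block. The rest then lies in a plane. In that plane include $f_1,f_2,f_3$ with pairwise inner products $-1/2$. Let $\bar f_j$ denote $f_j$ turned through a right angle, in the same sense for all $j$.

A *variable* is a triple $y_1,y_2,y_3$ with $\langle y_j,f_j\rangle=0$ and pairwise inner products $-1/2$. These constraints say exactly that $y_j=x\bar f_j$ for a common sign $x$.

Given variables $x,x',x''$, add a vector whose inner products with $y_1$, $y_2'$ and $y_3''$ are at most 0. If the three signs agree, these three vectors span the plane and sum to zero, so no such unit vector exists. If, say, $x=x'=-x''$, then $x\bar f_3$ will do. We can therefore impose the not-all-equal constraint $\mathrm{NAE}(x,x',x'')$.

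Negation is expressed by $\mathrm{NAE}(x,x,x')$. Fix a reference variable $x_0$ that stands for "true". The clause $x\vee x'\vee x''$ is expressed by $\mathrm{NAE}(x,x',z)$ and $\mathrm{NAE}(-z,x'',-x_0)$, with a new variable $z$. Hence any relation among a fixed number of products $x_jx_0$ can be imposed by a block of fixed size.

*The source problem.* We use Label Cover in the form obtained from the PCP theorem [2], its bounded occurrence version [10] and parallel repetition [22]. An instance is a bipartite graph in which every edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. For every $\delta>0$, it is NP-hard to distinguish whether all edges can be satisfied or at most a fraction $\delta$ can be. The degrees and alphabet sizes depend only on $\delta$, and the size $k$ of the right alphabet is a power of two.

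Take $r$ disjoint copies of such an instance. Let $\chi_1,\ldots,\chi_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix.

*The construction.* Each left vertex $u$ gets one block. It has variables $x_{e,j}$ for the edges $e$ at $u$ and $j\le k$. We impose that, for some left label $\ell_u$,

$$x_{e,j}x_0=\chi_{\pi_e(\ell_u)}(j)\qquad\text{for all }e\text{ at }u\text{ and all }j.$$

For each pair $(e,j)$, add $N$ *main* indices $(e,j,l)$, each required to have inner product 1 with the first vector of $x_{e,j}$. In a feasible solution the main vectors of the block are therefore

$$v_{e,j,l}=\chi_{\pi_e(\ell_u)}(j)\,z_u,\tag{12}$$

where $z_u$ is a unit vector. Every choice of $\ell_u$ and $z_u$ can occur.

Call all other indices auxiliary. Take the constant $N$ so large that at most $\delta n$ of the $n$ indices are auxiliary. The blocks have bounded size.

Consider the vectors in $\mathbb R^n$ whose coordinate $(e,j,l)$ depends only on $j$, $l$ and the right end of $e$, with arbitrary auxiliary coordinates. Let $\Pi$ be the orthogonal projector onto this subspace, and put

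$$\tau:=\tfrac12(1/r+\delta)n,\qquad C:=\tau(2\Pi-I).$$

*Completeness.* Suppose that all edges can be satisfied. Use such a labeling, and in the $i$th copy let every $z_u$ be the $i$th coordinate vector. The columns of the resulting factor $V$ lie in the range of $\Pi$, and $V^TV\preceq(n/r+\delta n)I$. Hence $0\preceq X\preceq2\tau\Pi$, which gives $\|X-C\|_2\le\tau$.

*Soundness.* Suppose that at most a fraction $\delta$ of the edges can be satisfied, and let $X$ be feasible. For a right vertex $w$, let $m_{w,i}$ count the edges $e=(u,w)$ with $\pi_e(\ell_u)=i$. By (12) and the orthogonality of the $\chi_i$,

$$\operatorname{tr}(\Pi X)\le\delta n+kN\sum_w\frac{\sum_im_{w,i}^2}{\deg w}\le\delta n+kN\sum_w\max_im_{w,i}\le2\delta n.$$

The last inequality holds because $\sum_w\max_im_{w,i}$ edges can be satisfied simultaneously, and each edge accounts for $kN$ indices.

The matrix $(I-\Pi)X(I-\Pi)$ has rank at most $r$ and trace at least $(1-2\delta)n$. So it has an eigenvalue of at least $(1-2\delta)n/r$. On the range of $I-\Pi$, the matrix $C$ equals $-\tau I$. Therefore

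$$\|X-C\|_2\ge\tau+\frac{(1-2\delta)n}{r}=\Big(1+\frac{2(1-2\delta)}{1+r\delta}\Big)\tau.$$

This exceeds $(3-\varepsilon)\tau$ when $\delta$ is small. □

Theorems 4.3, 5.1 and 5.2, together with Remark 4.4, give the following classification in the bit model.

**Corollary 5.3** *Assume P ≠ NP, let $\Phi$ be computable as in Remark 4.4, and allow arbitrary symmetric targets. For fixed rank and block size, problem (1) has a polynomial time approximation scheme if and only if $\|I_k\|_\Phi\to\infty$. For the spectral norm and fixed $r\ge2$, the infimum of the factors that can be attained for every fixed block size is exactly 3.*

## 6 Conclusions

We have shown that the rank constrained correlation matrix problem with rank-one weights and a fixed number of bounds can be solved within an absolute constant factor, for every rank and every unitarily invariant norm. For fixed rank and block size, we have determined which of these norms admit approximation schemes. In the spectral norm with $r\ge2$, we have found the best factor that holds for all fixed block sizes.

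These are complexity results, and we have not tested the algorithms numerically. For a general norm the enumerations are large. The spectral norm version in Remark 3.3 is the most direct candidate for implementation.

Several questions remain. We do not know the best constant for unrestricted rank, or the exact threshold for the spectral norm without bounds. It is also open whether Theorem 3.2 extends to arbitrarily many blocks of fixed size. General weight matrices, and the $\ell_1$ norm also mentioned in [11], lack the invariance used here and are not covered.

## References

[1] P. Anderson, A. Bakshi and S.B. Hopkins, *Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding*, arXiv:2604.22699, 2026.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, *Proof verification and the hardness of approximation problems*, Journal of the ACM 45 (1998), pp. 501–555.

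[3] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D.P. Woodruff, *A PTAS for $\ell_p$-low rank approximation*, Proceedings of SODA, 2019.

[4] P. Berman and M. Karpinski, *On some tighter inapproximability results*, Proceedings of ICALP, 1999.

[5] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[6] S. Bi and S. Pan, *Error bounds for rank constrained optimization problems and applications*, Operations Research Letters 44 (2016), pp. 336–341.

[7] D. Chakrabarty and C. Swamy, *Approximation algorithms for minimum norm and ordered optimization problems*, Proceedings of STOC, 2019.

[8] N.N. Chan and K.-H. Li, *Diagonal elements and eigenvalues of a real symmetric matrix*, Journal of Mathematical Analysis and Applications 91 (1983), pp. 562–566.

[9] M. E.-Nagy, M. Laurent and A. Varvitsiotis, *Complexity of the positive semidefinite matrix completion problem with a rank constraint*, in Discrete Geometry and Optimization, Springer, 2013.

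[10] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM 45 (1998), pp. 634–652.

[11] Y. Gao and D.F. Sun, *A majorized penalty approach for calibrating rank constrained correlation matrix problems*, technical report, National University of Singapore, 2010.

[12] R. Ge, C. Jin and Y. Zheng, *No spurious local minima in nonconvex low rank problems: a unified geometric analysis*, Proceedings of ICML, 2017.

[13] D. Grigoriev and D.V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Computational Complexity 14 (2005), pp. 20–52.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[15] I. Grubišić and R. Pietersz, *Efficient rank reduction of correlation matrices*, Linear Algebra and Its Applications 422 (2007), pp. 629–653.

[16] C. Grussler, A. Rantzer and P. Giselsson, *Low-rank optimization with convex constraints*, arXiv:1606.01793.

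[17] O.H. Ibarra and C.E. Kim, *Fast approximation algorithms for the knapsack and sum of subset problems*, Journal of the ACM 22 (1975), pp. 463–468.

[18] Q.N. Li and H.-D. Qi, *A sequential semismooth Newton method for the nearest low-rank correlation matrix problem*, SIAM Journal on Optimization 21 (2011), pp. 1641–1666.

[19] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quarterly Journal of Mathematics 11 (1960), pp. 50–59.

[20] V. Noferini and F. Poloni, *Matrix nearness problems revisited*, arXiv:2610.40313, 2026.

[21] R. Pietersz and P. Groenen, *Rank reduction of correlation matrices by majorization*, Quantitative Finance 4 (2004), pp. 649–662.

[22] R. Raz, *A parallel repetition theorem*, SIAM Journal on Computing 27 (1998), pp. 763–803.

[23] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, *Low-rank solutions of linear matrix equations via Procrustes flow*, Proceedings of ICML, 2016.

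[24] R.T. Wang, *Matrix nearness problems via Lie algebra*, arXiv:2611.28046, 2026.

[25] Z.Y. Zhang and L.X. Wu, *Optimal low-rank approximation to a correlation matrix*, Linear Algebra and Its Applications 364 (2003), pp. 161–187.

## Appendix A. Proof of Proposition 4.1

We use the list trimming technique of knapsack algorithms [17], arranged along a balanced tree. Let $q_i$ and $z_i$ be the rows of $Q$ and $Z$. For a union $I$ of blocks and a choice $Z_I$ of its rows, define

$$\omega(Z_I):=\sum_{i\in I}\Big(\frac1n+|q_i|^2+|z_i|^2\Big),\qquad\varphi(Z_I):=\big(Q_I^TZ_I,\ Z_I^TZ_I,\ \omega(Z_I)\big).$$

The map $\varphi$ is additive over blocks and takes values in a space of fixed dimension. Norm this space by the maximum of the Frobenius norms of the three components. Then $\|\varphi(Z_I)\|=\omega(Z_I)\ge1/n$.

Put $\omega_0:=1+m+\rho^2$. Call $Z_I$ *light* if it satisfies the constraints of its blocks and $\omega(Z_I)\le\omega_0$. The matrix $Z^*$ is light, and so is every restriction of a light matrix to a union of blocks.

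Place the blocks at the leaves of a binary tree of height $\ell\le\lceil\log_2n\rceil$. Set $\gamma:=\delta/(2\omega_0(\ell+1))$, so that

$$(1+\gamma)^{\ell+1}-1\le\delta/\omega_0\le1.$$

At each node of height $j$, with index set $I$, we construct a list of feasible matrices such that every light $Z_I$ has a listed $Z_I'$ with

$$\|\varphi(Z_I')-\varphi(Z_I)\|\le\big((1+\gamma)^{j+1}-1\big)\,\omega(Z_I).\tag{13}$$

*Leaves.* For each $w=2^a/n\le\omega_0$ with $a=0,1,\ldots$, cover the ball $\|Z_I\|_F^2\le2w$ by cubes of diameter $e:=\gamma\sqrt w/6$. List one feasible point from each cube that contains one. Each search is a quadratic system of fixed size and takes $O(1)$ operations.

Suppose that $w\le\omega(Z_I)<2w$, and let $Z_I'$ be the listed point of a cube containing $Z_I$. Every component of $\varphi$ changes by at most $e(2\sqrt{2w}+e)\le\gamma w$. This proves (13) for $j=0$.

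*Internal nodes.* Concatenate all pairs from the lists of the two children, and discard those with $\omega>2\omega_0$. For each $w=2^a/n\le2\omega_0$, divide the shell $w\le\|\varphi\|<2w$ into cells of diameter at most $\gamma w$. Keep one matrix from each occupied cell.

Let $Z_I$ be light. By induction and additivity, the concatenation $Z_I''$ of the representatives of its two parts satisfies

$$\|\varphi(Z_I'')-\varphi(Z_I)\|\le\big((1+\gamma)^j-1\big)\,\omega(Z_I).$$

Hence $\omega(Z_I'')\le(1+\gamma)^j\omega(Z_I)\le2\omega_0$, and $Z_I''$ is not discarded. Replacing it by the matrix kept from its cell adds an error of at most $\gamma(1+\gamma)^j\omega(Z_I)$. This proves (13).

Every list has size $O(\log2n)\,\gamma^{-O(1)}=(\log2n)^{O(1)}$, and the tree has fewer than $2n$ nodes. At the root, (13) bounds the error for $Z^*$ by $\delta$, which is (9). □
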